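# Cube-Root Regret Plus Drift for Truthful Edge AI Model Auctions with Strongly Regular Bids and Typical Binding Budgets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang et al. study an edge AI service that buys models in repeated auctions and selects blockchain validators under budget and capacity limits. They state regret and fit bounds of order $T^{2/3}$ over $T$ slots. We give an algorithm that makes integer decisions, is truthful and individually rational in each auction, and never overdraws a resource. Its regret is measured against the per-slot optimum over all truthful per-edge auctions and all validator sets. Let $V$ be the total variation of the validator inputs, which are fixed in advance. If bids are independent with densities bounded below up to a known price cap, and the constraints are strictly feasible, the fit is $O(\log T+V)$ and the regret is $O(\sqrt{T\log T}+V)$. Suppose also that bids are strongly regular and the budget is binding. Then the regret is $O(T^{1/3}\log^{2/3}T+V)$ whenever the optimal cost has bounded curvature in the resource levels. Without that condition, the same bound holds for all but a vanishing fraction of resource levels. For a large enough constant outage penalty, we prove a lower bound of $\Omega(T^{1/3}+V)$ under all of these conditions.**

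***Index Terms*—Edge AI, Procurement Auction, Validator Selection, Regret, Isotonic Estimation.**

## I. Introduction

An edge AI service can buy pre-trained models from outside providers and record the purchases on a blockchain run by its own nodes. Purchases draw on a common budget, while inference and validation share each node's computing capacity. Zhang et al. [1] formulate the resulting online problem. Their main result, Theorem 4, states a regret of $O(\tau_B^{2/3})+O(\log\tau_B)$ over the $\tau_B$ slots served, and their Theorem 3 states a fit (cumulative capacity violation) of $O(\tau_B^{2/3})$. Three difficulties stand in the way of the optimal rate.

**Unknown Bid Distributions:** The best truthful auction depends on each provider's virtual cost function, which involves an unknown density. The learner must therefore estimate functions as well as means.

**Hard Resource Limits:** Expected consumption can be estimated only to accuracy $t^{-1/2}$ after $t$ slots. Charging these errors one at a time already costs $\sqrt T$.

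**Drifting Validator Inputs:** Changes in validator costs move the shadow prices of the resources. Overspending in one period is then not offset by equal savings in another.

Existing general methods give square-root rates or worse here. This is true of constrained online convex optimization [3], [4], worst-case bandits with knapsacks [5], [8], and the standard bounds for learning multi-bidder auctions [9]. The logarithmic bounds of [6], [7] need finitely many arms and a stationary environment. Section V gives details.

Our contributions are as follows.

First, we design `IronPace`, which plans auctions and validators jointly. Under strict feasibility and a lower bound on the bid densities, it has fit $O(\log T+V)$ and regret $O(\sqrt{T\log T}+V)$, where $V$ is the variation of the validator inputs (Theorem 1).

Second, as our main result, we lower the regret to $O(T^{1/3}\log^{2/3}T+V)$ for strongly regular bids and a binding budget. This holds under bounded curvature, and also for most resource levels without it (Theorem 2 and Corollary 1). The densities need not be continuous. The proof shows that, up to logarithms, the empirical multi-bidder auction loses only $t^{-2/3}$ per slot, and that its consumption estimate has a bias of the same order on average. The second fact makes the drift enter additively.

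Third, we prove an $\Omega(T^{1/3}+V)$ lower bound under the same conditions and a large enough outage penalty (Theorem 3).

Our benchmark and drift measure differ from those of [1], and [1] does not assume regular bids. Section VI explains these differences.

## II. Model and Problem Formulation

### A. System Modeling

We use the system of [1], with bounded quantities rescaled to $[0,1]$.

**Edges and Data Streams:** There are $I$ edges, $N$ providers and $T\ge2$ slots. In each slot, every edge buys $K$ models. Running model $n$ at edge $i$ incurs an inference cost (weighted loss plus latency) in $[0,1]$. This cost has unknown mean $\ell_{i,n}$ and is observed only when the model is bought. The model uses $\alpha_nM_i^t$ units of capacity, where $\alpha_n\in[0,1]$ is known. The arrival volume $M_i^t\in[0,1]$ has unknown mean $m_i$ and is observed after the slot.

**Model Auctions:** Provider $n$ has a private cost $c_{i,n}^t\in[0,1]$ for edge $i$. All random inputs are IID across slots. At each edge, the $N$ costs are independent of each other and of that edge's data stream.

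An auction maps the bids at one edge to winner indicators $x_n$ with $\sum_nx_n=K$, and to payments $p_n$. It is *admissible* if, for every cost value, truthful bidding is optimal in that auction and gives nonnegative utility. Regret is evaluated under truthful bidding.

A *score auction* assigns each provider a nondecreasing function of its bid. The $K$ lowest scores win, with ties broken by provider index. Each winner is paid its *critical bid*, the supremum of the bids in $[0,1]$ with which it would win. Losers are paid nothing.

**Validators:** The validator vector $y\in\{0,1\}^I$ satisfies $\sum_iy_i\ge D\ge1$. It uses $e^ty_i$ units of capacity at edge $i$, where $e^t\in[0,1]$, and costs $f^t(y)\in[0,1]$. In [1], up to weights,
$$f^t(y)=\mathrm F\Big(\frac{A^t}{\delta\sum_id_i^ty_i}\Big)+\sum_id_i^ty_i,\qquad \mathrm F(x)=e^{k(x-d_0)}. \tag{1}$$
Our upper bounds allow any $f^t$. The sequence $(f^t,e^t)$ is arbitrary but fixed in advance, and each pair is revealed after its slot. Set $v_1=0$ and, for $t\ge 2$,
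$$v_t=\max_y|f^t(y)-f^{t-1}(y)|+|e^t-e^{t-1}|.$$
The drift is $V=\sum_tv_t$.

**Resources:** Resource $0$ is money, and resource $i\ge1$ is the capacity of edge $i$. The known totals are $T\rho$, with $\rho\in\mathbb R^{I+1}_+$. A policy serves slots $1,\dots,\tau$ and pays a constant outage penalty $\chi\ge0$ for each remaining slot.

### B. Problem Formulation

**Benchmark:** An *action* $\pi$ is a distribution over tuples consisting of one admissible auction per edge and a validator vector. Let $J_t(\pi)$ and $w_t(\pi)\in\mathbb R^{I+1}$ be its mean cost and mean consumption in slot $t$. Define
$$\mathrm{OPT}_t(\rho')=\inf\{J_t(\pi):w_t(\pi)\le\rho'\}.$$
With $W^t$ denoting realized consumption, let
$$\mathrm{Reg}=\mathbb E\Big[\sum_{t\le\tau}\text{cost}_t+\chi(T-\tau)\Big]-\sum_{t\le T}\mathrm{OPT}_t(\rho),\qquad 
\mathrm{Fit}=\mathbb E\Big\|\Big[\sum_{t\le\tau}(W^t-\rho)\Big]^+\Big\|.$$
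All vector norms are $\ell_1$ norms, and $\mathbf e_j$ is the $j$th unit vector.

The function $\mathrm{OPT}_t$ is convex and nonincreasing. When $V=0$, Jensen's inequality shows that the benchmark is at most the expected cost of every adaptive admissible policy that serves all slots within the resources. This includes policies that know the distributions.

**Virtual Costs:** Let $G$ be a provider's cost quantile function, so its cost is $G(u)$ with $u$ uniform on $[0,1]$. Its spending curve is $P(u)=uG(u)$. Its *virtual cost* $\psi$ is a nondecreasing version of the derivative of the greatest convex minorant of $P$. We also regard $\psi$ as a function of the bid, constant below the support.

**Assumption 1.** There are constants $\Lambda\ge1$ and $a>0$ such that:

(i) each cost is supported on an interval with right endpoint $1$ and has density at least $1/\Lambda$ there;

(ii) for every $t$, some action made of score auctions satisfies $w_t(\pi)\le\rho-a\mathbf 1$.

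**Assumption 2.**

(i) *Strong regularity:* each $P$ is convex, and $\psi(u')-\psi(u)\ge\mu(u'-u)$ for $u'\ge u$, where $\mu>0$.

(ii) *Binding budget:* $\mathrm{OPT}_t(\rho)-\mathrm{OPT}_t(\rho+IK\mathbf e_0)\ge a$ for every $t$.

Assumption 1(i) makes $G$ strictly increasing and $\Lambda$-Lipschitz, and gives $0\le\psi\le1+\Lambda$. Assumption 2(i) holds whenever the distribution function is log-concave and the density is bounded, as for uniform and truncated Gaussian costs. Assumption 2(ii) says that removing the budget would reduce the optimal cost.

Throughout, $C$ denotes a constant that depends only on $I,N,\Lambda,a,\chi$ and, under Assumption 2, on $\mu$. Its value may change between occurrences.

**Fact 1 (Myerson [2], in procurement form).** *Every admissible auction satisfies $\mathbb E\,p_n\ge\mathbb E[x_n\psi_n]$. Equality holds for score auctions whose scores are $\lambda\psi_n$ plus provider-specific constants, with $\lambda\ge0$. If the spending curves are convex, equality holds for every score auction.*

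The equality cases can be seen by fixing the other bids. A provider that wins at quantiles below $u$ is paid $G(u)$, so its expected payment is $P(u)$.

**Shadow Prices:** For $\lambda\in\mathbb R^{I+1}_+$, let $g_t(\lambda)=\inf_\pi\{J_t(\pi)+\lambda\cdot w_t(\pi)\}$. By Fact 1, this infimum is attained by a best validator vector together with the auctions that use the *true scores*
$$s_{i,n}=\ell_{i,n}+\lambda_0\psi_{i,n}+\lambda_i\alpha_nm_i. \tag{2}$$
For every $\rho'$,
$$g_t(\lambda)\le\mathrm{OPT}_t(\rho')+\lambda\cdot\rho'. \tag{3}$$

On $\{\rho'\ge\rho-a\mathbf1\}$, the function $\mathrm{OPT}_t$ takes values in $[0,IK+1]$. It is therefore $C$-Lipschitz on $\{\rho'\ge\rho-\frac a2\mathbf1\}$. Fix a subgradient $-\lambda_t^*$ at $\rho$. Then $\lambda_t^*\ge0$ is deterministic, $\|\lambda_t^*\|\le C$, and (3) is an equality at $(\lambda_t^*,\rho)$. Assumption 2(ii) gives $\lambda^*_{t,0}\ge a/(IK)$.

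For $0\le r\le a/2$, define the *curvature*
$$\omega_t(r)=\sum_{j=0}^I\big[\mathrm{OPT}_t(\rho+r\mathbf e_j)+\mathrm{OPT}_t(\rho-r\mathbf e_j)-2\,\mathrm{OPT}_t(\rho)\big].$$
The function $\Delta\mapsto\mathrm{OPT}_t(\rho+\Delta)-\mathrm{OPT}_t(\rho)+\lambda_t^*\cdot\Delta$ is convex and nonnegative. Its values at the vertices of the $\ell_1$ ball of radius $r$ sum to $\omega_t(r)$. Together with the Lipschitz property, this gives, for $\|\Delta\|\le a/2$,
$$\mathrm{OPT}_t(\rho+\Delta)-\mathrm{OPT}_t(\rho)+\lambda_t^*\cdot\Delta\le\omega_t(r)+C(\|\Delta\|-r)^+. \tag{4}$$

## III. Online Algorithm Design

### A. Algorithm Overview

Put $L=2\log T$. In slot $t$, `IronPace` builds the following empirical model.

**Bids:** For each $(i,n)$, sort the $t-1$ past bids and append $1$. This gives points $c_{(1)}<\dots<c_{(t)}=1$, which are distinct almost surely. The empirical bid is uniform on these points, independently across providers. The points define *cells* $[0,c_{(1)}],(c_{(1)},c_{(2)}],\dots,(c_{(t-1)},1]$.

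**Inference Costs:** Let $\beta_{i,n}$ count past wins, and let $\hat\ell_{i,n}$ be the average observed cost. Use the optimistic value
$$\tilde\ell_{i,n}=(\hat\ell_{i,n}-r_{i,n})^+,\qquad r_{i,n}=\sqrt{L/\max\{1,\beta_{i,n}\}}.$$

**Other Inputs:** Use the average past volume $\hat m_i$ and the latest pair $(f^{t-1},e^{t-1})$. Quantities with no observations are set to zero.

Let $\hat J_t$ and $\hat w_t$ be mean cost and mean consumption in this model. A *plan* is an action made of score auctions whose scores are constant on cells. There are finitely many such auctions, so
$$\min\{\hat J_t(\pi):\ \pi\text{ a plan},\ \hat w_t(\pi)\le\rho_t\} \tag{5}$$
is a finite linear program.

**Algorithm 1: `IronPace`**

Set $\rho_1=\rho$. For $t=1,\dots,T$:

1. If some resource has fewer than $IK+1$ units left, stop.
2. Let $\pi_t$ solve (5). If (5) is infeasible, let $\pi_t$ be any plan.
3. Draw the auctions and validators from $\pi_t$. Then collect bids and serve the slot.
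4. If $t<T$, set $\rho_{t+1}=\rho_t-\big(W^t-\hat w_t(\pi_t)\big)/(T-t)$.

### B. Model Auction via Empirical Ironing

For one provider, plot the points $(k/t,\,kc_{(k)}/t)$ for $1\le k\le t$, together with the origin. Let $\hat\psi$ on cell $k$ be the slope of their greatest convex minorant on $[(k-1)/t,k/t]$. The next lemma is the finite-support form of Myerson's argument (see [13]).

**Lemma 1.** *Suppose a plan minimizes $\hat J_t+\lambda\cdot\hat w_t$ among plans, where $\lambda\ge0$. Then every auction in its support selects, at every bid profile, $K$ providers with the lowest values of*
$$\hat s_{i,n}=\tilde\ell_{i,n}+\lambda_0\hat\psi_{i,n}+\lambda_i\alpha_n\hat m_i.$$

*Proof.* The objective separates over the edges and the validators. Fix an edge, a provider and the other bids. If the provider wins in its first $k$ cells, its empirical expected payment is $kc_{(k)}/t$. This is at least the empirical mean of $x_n\hat\psi_n$, with equality when $k/t$ is an endpoint or a breakpoint of the minorant.

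The edge's objective is therefore at least the empirical mean of the sum of the $K$ lowest $\hat s_{i,n}$. The score auction with scores $\hat s_{i,n}$ attains this value. Every cell profile has positive empirical probability, so every minimizer selects $K$ lowest scores at every profile. □

We also use a *rounding* operation. Given a score auction, replace each score on each cell by its value at the cell's right endpoint. On empirical bids, the winners stay the same and the payments do not increase. Rounding thus preserves $\hat J_t$ and does not increase $\hat w_t$.

## IV. Theoretical Analysis

### A. Auxiliary Estimates

We analyze the run in which Line 1 is omitted. It agrees with the actual run through slot $\tau$. Costs are nonnegative, so stopping adds at most $\chi(T-\tau)$ to its cost. Define
$$b_t=w_t(\pi_t)-\hat w_t(\pi_t),\qquad \xi_t=W^t-w_t(\pi_t),\qquad \Delta_t=\rho_t-\rho+b_t.$$
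Both $b_t$ and $\xi_t$ are bounded by $C$, and $\xi_t$ is a martingale difference. Line 4 gives
$$\rho_t-\rho=-\sum_{s<t}\frac{b_s+\xi_s}{T-s}. \tag{6}$$

Let $\eta_t=C_0L/t$ for a large absolute constant $C_0\ge1$. Let $\mathcal E$ be the event that the following hold for all slots, edges and providers:

- **(E1)** Every quantile interval of length $x$ has empirical mass within $\sqrt{\eta_tx}+\eta_t$ of $x$.
- **(E2)** $|\hat m_i-m_i|\le\sqrt{\eta_t}$ and $|\hat\ell_{i,n}-\ell_{i,n}|\le r_{i,n}$.
- **(E3)** $\|\sum_{s<t}\xi_s/(T-s)\|\le C\sqrt{L/(T-t+1)}$.

Then $\Pr(\mathcal E)\ge1-C/T^2$. For (E1), apply Bernstein's inequality to intervals with endpoints on the grid of mesh $1/t$, and sandwich the other intervals between these. The appended point changes any mass by at most $1/t$. Hoeffding's and Azuma's inequalities give (E2) and (E3), and a union bound finishes the estimate.

Lemmas 2–5 hold on $\mathcal E$. Expectations in them are over fresh bids and the draw from the plan, with the history fixed. We write $\eta=\eta_t$.

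**Lemma 2.** *Under Assumptions 1(i) and 2(i), $\int_0^1\min\{1,|\hat\psi(u)-\psi(u)|\}^2\,du\le C\eta^{2/3}$.*

*Proof.* Let $u_k$ be the quantile of $c_{(k)}$, and let $u_0=0$. For $j<l$, put $x=u_l-u_j$ and $\hat x=(l-j)/t$. The chord slopes of the empirical and true spending curves are
$$\hat S_{jl}=G(u_l)+\frac jt\cdot\frac{G(u_l)-G(u_j)}{\hat x},\qquad S_{jl}=G(u_l)+u_j\frac{G(u_l)-G(u_j)}{x}.$$
If $x\ge16\eta$, then (E1) gives $|x/\hat x-1|\le2\sqrt{\eta/x}$ and $|j/t-u_j|\le2\sqrt{\eta/x}$. Hence
$$|\hat S_{jl}-S_{jl}|\le4\Lambda\sqrt{\eta/x}.$$

Take $h\ge16\eta$ and $u\in[2h,1-2h]$. Let $j/t$ be the left endpoint of the linear piece of the minorant that contains the cell of $u$, so that $u_j<u$. By (E1), some $u_l$ lies in $[u+h,u+2h]$. The minorant touches the empirical curve at $j/t$, which gives $\hat\psi(u)\le\hat S_{jl}$. Convexity of $P$ gives $S_{jl}\le\psi(u+2h)$. The symmetric argument uses the right endpoint of the piece and a point in $[u-2h,u-h]$. Together they yield
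$$|\hat\psi(u)-\psi(u)|\le\psi(u+2h)-\psi(u-2h)+4\Lambda\sqrt{\eta/h}.$$

For $z\in(0,1]$, choose $h=64\Lambda^2\eta/z^2$, so that the last term equals $z/2$. The integral of $\psi(u+2h)-\psi(u-2h)$ over $[2h,1-2h]$ is at most $4h(1+\Lambda)$. By Markov's inequality,
$$\Pr(|\hat\psi-\psi|>z)\le4h+8h(1+\Lambda)/z\le C\eta/z^3.$$
This bound is trivial when $h>1/4$. Finally, $\int_0^12z\min\{1,C\eta/z^3\}\,dz\le C\eta^{2/3}$. □

Write $\mathbb E$ and $\hat{\mathbb E}$ for the true and empirical means over one edge's bid quantiles.

**Lemma 3.** *Let $H,H':[0,1]^N\to[0,1]$ be monotone in each coordinate, with matching directions. Then $|(\mathbb E-\hat{\mathbb E})H|\le2N\sqrt\eta$. If $\eta\le1$, then also*
$$|(\mathbb E-\hat{\mathbb E})(H-H')|\le C\Big(\sqrt{\eta\,\mathbb E|H-H'|}+\eta^{3/4}\Big).$$

*Proof.* The first claim is trivial for $\eta>1$, so assume $\eta\le1$. Replace the true marginals by the empirical ones, one at a time. With the other coordinates fixed, each level set $\{H>z\}$ is an interval. By (E1), one replacement changes the mean by at most $2\sqrt\eta$. This proves the first claim, and the same bound holds for every intermediate product measure.

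The level sets of $H$ and $H'$ in the replaced coordinate are nested and differ by an interval. The length of that interval, integrated over $z$, is $\int|H-H'|\,du_n$. By (E1) and Jensen's inequality, one replacement changes the mean of $H-H'$ by at most $\sqrt{\eta\,\mathbb E'|H-H'|}+\eta$, where $\mathbb E'$ is the mean under an intermediate measure. Now $|H-H'|=\max\{H,H'\}-\min\{H,H'\}$ is a difference of two monotone functions. Hence $\mathbb E'|H-H'|\le\mathbb E|H-H'|+4N\sqrt\eta$, and the second claim follows. □

In a score auction, $x_n$ and $p_n$ are nonincreasing in provider $n$'s bid and nondecreasing in the other bids. Lemma 3 therefore applies to both. Any two score auctions also satisfy
$$\mathbb E|p_n-p_n'|\le(1+\Lambda)\,\mathbb E|x_n-x_n'|. \tag{7}$$
Indeed, fix the other bids and let $u\ge u'$ be the two critical quantiles. The left side is then $u'(G(u)-G(u'))+(u-u')G(u)\le(1+\Lambda)(u-u')$.

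For an action made of score auctions, the coordinates of $w_t-\hat w_t$ are the averages, over the action, of
$$\begin{aligned}
&\text{money:}&&\textstyle\sum_{i,n}(\mathbb E-\hat{\mathbb E})p_{i,n},\\
&\text{edge }i:&&\textstyle\hat m_i\sum_n\alpha_n(\mathbb E-\hat{\mathbb E})x_{i,n}+(m_i-\hat m_i)\sum_n\alpha_n\mathbb Ex_{i,n}+(e^t-e^{t-1})y_i.
\end{aligned} \tag{8}$$
Every such action thus satisfies
$$\|w_t(\pi)-\hat w_t(\pi)\|\le C(\sqrt{\eta_t}+v_t). \tag{9}$$

Define
$$\bar t=\min\{t,T-t+1\},\qquad \bar v_t=v_t+\sum_{s<t}\frac{v_s}{T-s},\qquad z_t=\sqrt{L/\bar t}+\bar v_t.$$
Note that $\sum_t\bar v_t\le2V$.

**Lemma 4.** *Under Assumption 1, there are constants $C_1$ and $\varepsilon_0\in(0,1)$ such that $\|\rho_t-\rho\|+\|b_t\|\le C_1z_t$ for all $t$. If $z_t\le\varepsilon_0$, then (5) is feasible and has multipliers $\lambda_t\ge0$ with $\|\lambda_t\|\le C$. In that case $\pi_t$ minimizes $\hat J_t+\lambda_t\cdot\hat w_t$ among plans, and*
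$$w_t(\pi_t)\le\rho+\Delta_t,\qquad\lambda_t\cdot w_t(\pi_t)=\lambda_t\cdot(\rho+\Delta_t). \tag{10}$$

*Proof.* We have $\sum_{s<t}s^{-1/2}/(T-s)\le C/\sqrt{T-t+1}$. The terms with $s\le T/2$ sum to at most $4/\sqrt T$. For the others, use $s^{-1/2}\le\sqrt{2/T}$ and $T-s\ge\sqrt{(T-s)(T-t+1)}$. Then (6), (9) and (E3) give
$$\|\rho_t-\rho\|\le C\sqrt{\frac L{T-t+1}}+C\sum_{s<t}\frac{v_s}{T-s}. \tag{11}$$
With (9), this proves the first claim.

Round the action in Assumption 1(ii). For small $\varepsilon_0$, (9) and (11) show that the resulting plan has $\hat w_t\le\rho_t-\frac a2\mathbf1$. Since $0\le\hat J_t\le IK+1$, linear programming duality gives multipliers with $\|\lambda_t\|\le2(IK+1)/a$. The relations in (10) are feasibility and complementary slackness. □

Define the Lagrangian excess
$$\Gamma_t(\lambda)=J_t(\pi_t)+\lambda\cdot w_t(\pi_t)-g_t(\lambda)\ge0.$$
Let $q^t_{i,n}$ be the probability, given the history, that provider $n$ wins at edge $i$ in slot $t$. Put
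$$\gamma=(L/T)^{1/3},\qquad r'_{i,n}=r_{i,n}\mathbf 1\{r_{i,n}>\gamma\},\qquad R_t=\sum_{i,n}q^t_{i,n}r'_{i,n}.$$
Each win increases $\beta_{i,n}$ by one, so over the whole run
$$\sum_t\mathbb ER_t\le IN\Big(\sqrt L+\sum_{1\le k<L/\gamma^2}\sqrt{L/k}\Big)\le CT^{1/3}L^{2/3}. \tag{12}$$

**Lemma 5.** *Under Assumptions 1 and 2(i), if $z_t\le\varepsilon_0$, then*
$$\Gamma_t(\lambda_t)\le C\Big(R_t+v_t+\min\{\eta_t^{1/3},\ \eta_t^{2/3}/\lambda_{t,0}\}\Big).$$

*Proof.* The validators are optimal for $(f^{t-1},e^{t-1})$ at prices $\lambda_t$, so they contribute at most $Cv_t$.

Fix an edge and drop its index from the scores and radii. Let $X$ be the selected set, and let $X^\circ$ minimize the true scores (2) at $\lambda_t$. By Fact 1, the edge contributes $\mathbb E[\sum_Xs_n-\sum_{X^\circ}s_n]$. Set
$$\zeta_n=\lambda_{t,0}|\hat\psi_n-\psi_n|+\lambda_{t,i}|\hat m_i-m_i|+2\gamma.$$
This quantity depends only on provider $n$'s bid. Lemma 2 gives $\mathbb E\min\{1,\zeta_n\}^2\le C\eta^{2/3}$. By (E2),
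$$-\zeta_n-2r'_n\le\hat s_n-s_n\le\zeta_n.$$

Pair each $n\in X\setminus X^\circ$ with a distinct $n'\in X^\circ\setminus X$. Lemma 1 gives $\hat s_n\le\hat s_{n'}$, so $0\le s_n-s_{n'}\le2r'_n+\zeta_n+\zeta_{n'}$. The difference is at most three times the largest of these three terms. Therefore
$$\sum_Xs_n-\sum_{X^\circ}s_n\le6\sum_{n\in X}r'_n+\sum_{n\ne n'}|s_n-s_{n'}|\,\mathbf1\{|s_n-s_{n'}|\le3\zeta_n\},$$
where the last sum is over ordered pairs.

The true scores are bounded. Whenever the indicator is one, we thus have $|s_n-s_{n'}|\le C\min\{1,\zeta_n\}$. So each summand has mean at most $C\eta^{1/3}$.

For the other bound, condition on provider $n$'s bid. By independence and strong regularity, $s_{n'}$ falls in an interval of length $x$ with probability at most $x/(\mu\lambda_{t,0})$. Each summand therefore has mean at most $C\,\mathbb E\min\{1,\zeta_n\}^2/\lambda_{t,0}$. □

### B. Regret and Fit Analysis

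Theorem 1 bounds the fit. It also gives a regret bound that needs neither regularity nor a binding budget.

**Theorem 1.** *`IronPace` never overdraws a resource. Under Assumption 1,*
$$\mathbb E[T-\tau]+\mathrm{Fit}\le C(\log T+V),\qquad\mathrm{Reg}\le C(\sqrt{T\log T}+V).$$

*Proof.* **Step I: Stopping Time and Fit.** One slot uses at most $IK+1$ units of any resource, so Line 1 prevents overdrafts. Telescoping Line 4 shows that the resources left before slot $t$ equal
$$(T-t+1)\rho_t+\sum_{s<t}\big(\rho_s-\hat w_s(\pi_s)\big).$$
Work on $\mathcal E$, and let $t\le T-C_2(L+V)$ for a large constant $C_2$. Since $\rho\ge a\mathbf1$, (11) gives $\rho_s\ge\frac a2\mathbf1$ for all $s\le t$. Each summand is thus at least $-C\mathbf1$, and it is nonnegative if $z_s\le\varepsilon_0$. At most $C(L+V)$ slots have $z_s>\varepsilon_0$. For large $C_2$, every resource therefore has at least $IK+1$ units left. It follows that $\mathbb E[T-\tau]\le C(L+V)$.

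Because nothing is overdrawn, $\sum_{t\le\tau}(W_j^t-\rho_j)\le(T-\tau)\rho_j$. The left side is nonpositive if $\rho_j\ge IK+1$. Hence $\mathrm{Fit}\le C\,\mathbb E[T-\tau]$.

**Step II: Regret.** Suppose $\mathcal E$ holds and $z_t\le\varepsilon_0$. Lemma 3 and (E2) give
$$J_t(\pi_t)\le\hat J_t(\pi_t)+Cz_t+2\sum_{i,n}q_{i,n}^tr_{i,n}.$$
Round the action attaining $g_t(\lambda_t)$. Using $\tilde\ell\le\ell$, Lemmas 3 and 4, (9) and (3), we get
$$\hat J_t(\pi_t)=\min_{\text{plans}}\{\hat J_t+\lambda_t\cdot(\hat w_t-\rho_t)\}\le g_t(\lambda_t)-\lambda_t\cdot\rho+Cz_t\le\mathrm{OPT}_t(\rho)+Cz_t.$$
A slot with $z_t>\varepsilon_0$ costs at most $IK+1\le Cz_t$. Finally, $\sum_tz_t\le C(\sqrt{TL}+V)$, and counting wins as in (12) gives $\mathbb E\sum_{t,i,n}q^t_{i,n}r_{i,n}\le C\sqrt{TL}$. Step I covers the outage penalty, and the complement of $\mathcal E$ contributes $O(1)$. □

Theorem 2 is the main result. The errors of order $t^{-1/2}$ charged in Step II above cancel in expectation, up to a term of higher order.

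**Theorem 2.** *Let $\vartheta_t=\min\{a/2,\ C_1\sqrt{L/\bar t}\}$. Under Assumptions 1 and 2, `IronPace` satisfies*
$$\mathrm{Reg}\le C\Big(T^{1/3}\log^{2/3}T+V+\sum_{t\le T}\omega_t(\vartheta_t)\Big).$$

*Proof.* **Step I: Auxiliary Definitions.** Put
$$h_t=J_t(\pi_t)-\mathrm{OPT}_t(\rho)+\lambda_t^*\cdot\Delta_t,\qquad U_t=\eta_t^{2/3}+L/\bar t+\bar v_t+R_t+\omega_t(\vartheta_t).$$
Let $b_t^*$ be the vector (8) for the true score auctions at $\lambda_t^*$, with the validator term omitted.

These auctions do not depend on the data. The expectation of each empirical bid distribution is within $1/t$ of the true distribution in total variation. At each edge, the empirical distributions are independent of each other and of $\hat m_i$, which is unbiased for $t\ge2$. Taking expectations over the history gives
$$\|\mathbb Eb_t^*\|\le C/t. \tag{13}$$

We claim that, on $\mathcal E$,
$$h_t\le CU_t\qquad\text{and}\qquad\|b_t-b_t^*\|\le CU_t. \tag{14}$$
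Fix a small constant $\varepsilon_1\le\varepsilon_0$. If $z_t+R_t>\varepsilon_1$, then $1+z_t\le CU_t$, and (14) follows from boundedness and $\|\Delta_t\|\le C_1z_t$. In Steps II and III we may therefore assume $z_t+R_t\le\varepsilon_1$. In particular, $\eta_t\le1$ and $\|\Delta_t\|\le a/2$.

**Step II: Cost of the Plan.** By (10) and (3), every $\rho'$ satisfies
$$J_t(\pi_t)\le\mathrm{OPT}_t(\rho')+\lambda_t\cdot(\rho'-\rho-\Delta_t)+\Gamma_t(\lambda_t). \tag{15}$$
By (10) and the equality case of (3),
$$0\le\Gamma_t(\lambda_t^*)\le h_t. \tag{16}$$

Take $\rho'=\rho+IK\mathbf e_0$ in (15). With $h_t\ge0$ and Assumption 2(ii), this gives
$$IK\lambda_{t,0}\ge a-\Gamma_t(\lambda_t)-C\|\Delta_t\|.$$
By the $\eta_t^{1/3}$ bound in Lemma 5, the right side is at least $a/2$ when $\varepsilon_1$ is small. The other bound in Lemma 5 now gives
$$\Gamma_t(\lambda_t)\le C(\eta_t^{2/3}+R_t+v_t).$$

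Next take $\rho'=\rho+\Delta_t$ in (15), and apply (4) with $r=\vartheta_t$. We obtain
$$h_t\le\Gamma_t(\lambda_t)+\omega_t(\vartheta_t)+C\bar v_t\le CU_t.$$

**Step III: Bias of the Consumption Estimate.** Let $Q_t$ be the sum over edges of the probability, given the history, that the plan's winners differ from those of the true score auction at $\lambda_t^*$.

Fix $x>0$. If the winners differ, then either two true scores lie within $x$ of each other, or the selected set exceeds the minimum total score by at least $x$. The first event has probability at most $Cx$, because $\lambda^*_{t,0}\ge a/(IK)$. The second has probability at most $h_t/x$, by (16) and Markov's inequality. Optimizing over $x$ gives $Q_t\le C\sqrt{h_t}$.

Subtract the two instances of (8). Apply the second part of Lemma 3, together with (7), (E2) and Jensen's inequality over the plan:
$$\|b_t-b_t^*\|\le C\big(\sqrt{\eta_tQ_t}+\eta_t^{3/4}+v_t\big)\le C\big(\eta_t^{1/2}h_t^{1/4}+\eta_t^{3/4}+v_t\big).$$
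Young's inequality gives $\eta_t^{1/2}h_t^{1/4}\le\eta_t^{2/3}+h_t$. This proves (14).

**Step IV: Summation.** By (13) and (14), $\|\mathbb Eb_t\|\le C(\mathbb EU_t+1/t+T^{-2})$. Take expectations in (6), where $\mathbb E\xi_s=0$. Each $\mathbb Eb_s$ appears in $T-s$ later slots with weight $1/(T-s)$, so
$$\sum_t\|\mathbb E\Delta_t\|\le2\sum_t\|\mathbb Eb_t\|.$$
The prices $\lambda_t^*$ are deterministic and bounded. Also, (6) gives $|h_t|\le CL$ outside $\mathcal E$. Hence
$$\sum_t\mathbb E[J_t(\pi_t)-\mathrm{OPT}_t(\rho)]=\sum_t\mathbb Eh_t-\sum_t\lambda_t^*\cdot\mathbb E\Delta_t\le C\Big(L+\sum_t\mathbb EU_t\Big).$$
We have $\sum_t\eta_t^{2/3}\le CT^{1/3}L^{2/3}$ and $\sum_tL/\bar t\le CL^2\le CT^{1/3}L^{2/3}$. Combining these with (12), $\sum_t\bar v_t\le2V$ and the outage bound of Theorem 1 completes the proof. □

The curvature term is negligible in two cases.

**Corollary 1.** *Under Assumptions 1 and 2:*

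*(i) If $\omega_t(r)\le\kappa r^2$ for all $t$ and all $r\le a/2$, then $\mathrm{Reg}\le C(T^{1/3}\log^{2/3}T+V+\kappa\log^2T)$.*

*(ii) Fix the distributions and the validator inputs. Let $\mathcal Q$ be an axis-parallel cube of side $a$ such that the assumptions hold at every $\rho\in\mathcal Q$. Then $\mathrm{Reg}\le C(T^{1/3}\log^{2/3}T+V)$ for all $\rho\in\mathcal Q$ outside a set of relative volume at most $CT^{-1/3}\log^{4/3}T$.*

*Proof.* Part (i) follows from $\sum_t\vartheta_t^2\le CL^2$.

For (ii), let $\phi$ be the restriction of $\mathrm{OPT}_t$ to a coordinate line. It is $C$-Lipschitz on the relevant range, so
$$\begin{aligned}\int_x^{x+a}[\phi(z+r)+\phi(z-r)-2\phi(z)]\,dz
={}&\int_0^r[\phi(x+a+s)-\phi(x+a+s-r)]\,ds\\&-\int_0^r[\phi(x+s)-\phi(x+s-r)]\,ds\ \le\ Cr^2.\end{aligned}$$
The nonnegative quantity $\sum_t\omega_t(\vartheta_t)$ therefore has average at most $CL^2$ over $\mathcal Q$. Apply Markov's inequality at level $T^{1/3}L^{2/3}$. □

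Theorem 3 shows that neither $T^{1/3}$ nor $V$ can be removed.

**Theorem 3.** *Let $I=N=2$, $K=D=1$ and $\chi\ge7$. There are absolute constants $c,\kappa>0$ with the following property. For all large $T$, all $V_0\in[0,T]$, and every policy that uses admissible auctions and respects the budget, some instance with $V\le V_0$ has*
$$\mathrm{Reg}\ge c\,(T^{1/3}+V_0).$$
*The instance has validator costs of the form (1). It satisfies Assumptions 1 and 2 with $(\Lambda,\mu,a)=(2,\frac12,\frac15)$, and $\omega_t(r)\le\kappa r^2$.*

*Proof.* **Step I: Instances.** Set $\rho_1=\rho_2=3$ and $e^t=0$, so capacity is never binding. At both edges, provider 1 has inference cost $0$. Provider 2 has inference cost $1$ and a uniform bid on $[0,1]$.

Let $S=\lceil T^{1/3}\rceil$ and $h=1/(4S)$. Divide $[5/8,7/8]$ into $S$ intervals of length $h$, with left endpoints $o_j$. Fix a smooth function $\varphi$ supported in $(0,1)$, with $\varphi'\ge1$ on some interval. For $\sigma\in\{\pm1\}^S$, provider 1's bids at the two edges are independent, with distribution function
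$$F_\sigma(x)=x+\epsilon h^2\sum_j\sigma_j\varphi\big((x-o_j)/h\big).$$
For a small constant $\epsilon$, the density lies in $[1/2,3/2]$. The virtual cost $\psi_\sigma(x)=x+F_\sigma(x)/F_\sigma'(x)$ has derivative in $[1,3]$. On the $j$th interval,
$$\psi_\sigma(x)=2x-\sigma_j\epsilon hx\,\varphi'\big((x-o_j)/h\big)+O(h^2). \tag{17}$$

For the validators, take $d_1^t=d_2^t=\delta=1$. A second validator saves $\mathrm F(A)-\mathrm F(A/2)-1$. Choose $A_\pm$ so that this saving equals $\pm1/2$, and scale (1) into $[0,1]$. In the first $\lfloor V_0\rfloor$ slots, draw $A^t$ independently and uniformly from $\{A_-,A_+\}$. Keep it unchanged afterwards. Then $V\le V_0$.

Let $Z=\psi_1-\psi_2$ at one edge. At budget price $1/\theta$, the optimal auction selects provider 1 when $Z\le\theta$. Its cost is $\Pr(Z>\theta)$, and its payment is $1-\mathbb E[Z\mathbf1\{Z>\theta\}]$. Let $\rho_0$ be the total payment of both edges at $\theta=1$, rounded up to a multiple of $1/T$.

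On $[0,2]$, the density of $Z$ is $f_Z(z)=\frac12\Pr(\psi_1\ge z)$. It tends uniformly to $(2-z)/4$ as $T$ grows. In the limit, the total payment is $5/3$ at $\theta=1$ and $4/3$ at $\theta=0$. The total inference cost is $1/4$ at $\theta=1$ and $0$ without a budget. This verifies the assumptions for large $T$.

The budgets within $a/2$ of $\rho_0$ correspond to $\theta\in[1/2,3/2]$. There $\mathrm{OPT}_t$ has derivative $-1/\theta$ and bounded second derivative $1/(2\theta^3f_Z(\theta))$ in the budget. This verifies the curvature bound.

**Step II: Reduction to Estimating Signs.** Draw $\sigma$ uniformly. Let $\Gamma_t$ be the policy's Lagrangian excess in slot $t$ at prices $\lambda=\mathbf e_0$. Since total payments are at most $T\rho_0$, the choice of $\rho_0$ gives
$$\mathrm{Reg}\ge\sum_t\mathbb E\Gamma_t-1.$$
An unserved slot has excess at least $\chi-5\ge2$. This exceeds the lower bound derived below for any action, so we may assign a default action to such slots.

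Let $\mathcal R_j$ be the set of bid pairs $(x_1,x_2)$ such that $x_1$ lies in the $j$th interval, $\varphi'((x_1-o_j)/h)\ge1$, and $|1+2x_2-2x_1|\le\epsilon h/4$. These sets are disjoint, and each has area $\Omega(h^2)$. By (17), on $\mathcal R_j$,
$$\sigma_j\big(1+2x_2-\psi_\sigma(x_1)\big)\ge\epsilon h/4.$$
Thus provider 1 has the lower true score on $\mathcal R_j$ exactly when $\sigma_j=+1$.

Define a guess of $\sigma_j$ by running edge 1's slot-$t$ auction on a fresh uniform point of $\mathcal R_j$, and guessing $+1$ if provider 1 wins. By Fact 1 and the density bound, the auction part of $\mathbb E\Gamma_t$ is at least $\Omega(h^3)$ times the expected number of wrong guesses.

**Step III: Information Bound.** The divergence of $F_\sigma$ from the uniform law is $O(\epsilon^2h^2)$, and $\rho_0$ takes at most $2T+1$ values. The mutual information between $\sigma$ and everything the policy observes is therefore at most
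$$O(T\epsilon^2h^2)+\log(2T+1)\le S/10$$
for small $\epsilon$ and large $T$.

The signs are independent. Fano's inequality and concavity of the binary entropy then show that the average error probability is at least $1/4$. Each slot thus contributes $\Omega(Sh^3)=\Omega(T^{-2/3})$.

In each of the first $\lfloor V_0\rfloor$ slots, the policy also chooses the wrong number of validators with probability $1/2$, at a constant loss. Summing over slots bounds the average regret from below, and some instance attains at least the average. □

### C. Economic Guarantees Analysis

**Theorem 4.** *In every auction run by `IronPace`, truthful bidding maximizes each provider's utility in that auction for all other bids, and this utility is nonnegative.*

*Proof.* The decision to stop and the score functions are fixed before the current bids arrive. Given the other bids, a provider wins below its critical bid and loses above it. Its payment on winning is that critical bid. Bidding its true cost therefore wins whenever winning is profitable and loses whenever winning would cause a loss. □

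## V. Related Work

**Online Optimization with Long-Term Constraints:** The model is due to Zhang et al. [1], whose exponent $2/3$ comes from the saddle-point method of Chen et al. [3]. Supantha and Sinha [4] obtain dynamic regret and violation bounds of order $\sqrt{(1+P_T)T}$, where $P_T$ is a path length. Their losses are arbitrary convex functions. Our faster rate uses the stochastic structure of the auctions.

**Bandits with Knapsacks and Re-solving:** Worst-case regret is of square-root order [5]. Logarithmic bounds are known for finitely many arms under non-degeneracy conditions [6], [7]. The non-stationary bound in [8], where drift is seen only through bandit feedback, contains both $\sqrt T$ and $V^{1/3}T^{2/3}$. Recent work treats re-optimization with contexts [19] and degeneracy with continuous consumption [20]. We take optimism from [21], and Line 4 is a version of the re-solving correction in [18].

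**Learning Auctions from Samples:** Cole and Roughgarden [11] analyze empirical Myerson auctions under a related notion of strong regularity. Roughgarden and Schrijvers [12] iron empirical revenue curves and obtain square-root regret. For bounded values and a fixed number of bidders, the sample complexity is $\tilde\Theta(\varepsilon^{-2})$ [9]. The closest fast rate is the $\tilde\Theta(\varepsilon^{-3/2})$ bound of Huang et al. [10], for one buyer with a monotone hazard rate. Lemmas 2 and 5 give that exponent for several non-identical bidders under our assumptions. Lagrangian virtual costs for a known prior appear in [14]. We know of no earlier cube-root regret bound for learning multi-bidder procurement auctions with unknown continuous bid distributions under resource limits.

**Statistical Tools:** The local averaging in Lemma 2 follows the analysis of isotonic regression [15]. Xie [16] uses a Grenander-type estimator under Myerson regularity. The step from estimation error to squared decision loss is the margin argument for plug-in rules [17]. Theorem 3 uses the standard hypercube construction [22].

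## VI. Discussions

### A. Relation to the Original Guarantee

Our hypotheses and those of [1] are not nested. Apart from the conditions on bids and budget, there are three differences.

*Payments.* The comparison policy in [1] pays providers their costs, while ours must use admissible auctions. Some such restriction is necessary. In the instance of Theorem 3 with $\epsilon=0$, paying costs buys provider 1 at both edges for $1$ per slot on average, within the budget, at zero inference cost. Admissible policies incur about $1/4$ per slot, so their regret against that comparison is linear.

*Horizon.* The objective in [1] counts costs only until the budget runs out, which would reward exhausting it early. We charge for unserved slots. By Theorem 1, the expected number served is $T-O(\log T+V)$.

*Drift.* The analysis in [1] gives $O(\max\{V'\tau_B^{1/3},\tau_B^{2/3}\})$, where $V'$ measures the variation of the fractional optimizers and of the constraints. The constraint variation includes the random arrivals. Our $V$ excludes the arrivals but includes the variation of $f^t$. When $V>0$, our benchmark is the sum of per-slot optima, as in Theorem 3 of [1]. It does not move resources between slots.

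### B. Limitations

The constants depend on the network size, and we have not optimized this dependence. We assume that (5) is solved exactly. It ranges over all validator sets, and we make no polynomial-time claim. As in [1], truthfulness holds auction by auction and does not cover attempts to influence later slots. At resource levels where $\mathrm{OPT}_t$ has a kink, the square-root bound of Theorem 1 still applies, but we do not claim the cube-root rate.

## VII. Conclusion

For strongly regular bids with densities bounded below, strictly feasible constraints, a binding budget and bounded curvature, joint model procurement and validator selection admit regret $\tilde O(T^{1/3}+V)$ against the per-slot truthful optimum. For a large enough outage penalty, this rate is optimal up to a factor of $\log^{2/3}T$. The same algorithm has fit $O(\log T+V)$ and needs no curvature condition at most resource levels. Removing the logarithmic factor and handling providers that plan across slots remain open.

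## References

[1] Y. Zhang, L. Jiao, K. Zhu, Y. Feng, L. Zhang, and J. Xu, "Budget-aware cost-efficient edge AI inference for data streams via blockchain-empowered auctions."

[2] R. B. Myerson, "Optimal auction design," *Mathematics of Operations Research*, 1981.

[3] T. Chen, Q. Ling, and G. B. Giannakis, "An online convex optimization approach to proactive network resource allocation," *IEEE Transactions on Signal Processing*, 2017.

[4] S. Supantha and A. Sinha, "Universal dynamic regret and constraint violation bounds for constrained online convex optimization," arXiv:2510.01867.

[5] A. Badanidiyuru, R. Kleinberg, and A. Slivkins, "Bandits with knapsacks," *Journal of the ACM*, 2018.

[6] A. Flajolet and P. Jaillet, "Logarithmic regret bounds for bandits with knapsacks," arXiv:1510.01800.

[7] X. Li, C. Sun, and Y. Ye, "The symmetry between arms and knapsacks: A primal-dual approach for bandits with knapsacks," in *ICML*, 2021.

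[8] S. Liu, J. Jiang, and X. Li, "Non-stationary bandits with knapsacks," in *NeurIPS*, 2022.

[9] C. Guo, Z. Huang, and X. Zhang, "Settling the sample complexity of single-parameter revenue maximization," in *STOC*, 2019.

[10] Z. Huang, Y. Mansour, and T. Roughgarden, "Making the most of your samples," *SIAM Journal on Computing*, 2018.

[11] R. Cole and T. Roughgarden, "The sample complexity of revenue maximization," in *STOC*, 2014.

[12] T. Roughgarden and O. Schrijvers, "Ironing in the dark," in *ACM EC*, 2016.

[13] E. Elkind, "Designing and learning optimal finite support auctions," in *SODA*, 2007.

[14] E. Balkanski and J. D. Hartline, "Bayesian budget feasibility with posted pricing," in *WWW*, 2016.

[15] C.-H. Zhang, "Risk bounds in isotonic regression," *Annals of Statistics*, 2002.

[16] H. Xie, "Grenander-type density estimation under Myerson regularity," arXiv preprint, 2023.

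[17] J.-Y. Audibert and A. B. Tsybakov, "Fast learning rates for plug-in classifiers," *Annals of Statistics*, 2007.

[18] S. Jasin, "Reoptimization and self-adjusting price control for network revenue management," *Operations Research*, 2014.

[19] Z. Xu, "Reoptimization algorithms for contextual bandits with knapsack constraints," arXiv:2608.11383.

[20] J. Zhang, "Online resource allocation with continuous random consumption: Regret under degeneracy," arXiv:2607.02196.

[21] S. Agrawal and N. R. Devanur, "Bandits with concave rewards and convex knapsacks," in *ACM EC*, 2014.

[22] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
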